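# Must Replicable Exploration Pay for Every Action? A Self-Transfer Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is $\rho$-replicable if two runs with the same seed and independent data return the same output with probability $1-\rho$. In episodic MDPs with $S$ states, $A$ actions and no simulator, the best known bound for replicable exploration and policy learning scales as $S^2A/(\varepsilon^2\rho^2)$. The known episodic lower bound has no factor $A$. We close this gap.

We construct a randomly regularized exploration objective with two properties: its optimum uses few state-action pairs, and a policy's sub-optimality controls how well it covers those pairs. Repeatedly distilling a policy from data collected by its predecessor then gives replicable exploration in $\tilde O(\mathrm{poly}(H)(SA+S^2/\rho^2)/\varepsilon)$ episodes of length $H$. It also gives replicable policy learning in $\tilde O(\mathrm{poly}(H)(SA+S^2/\rho^2)/\varepsilon^2)$ episodes. Both bounds are optimal up to logarithms and powers of $H$. For small $\rho$, we also determine the power of $H$ for policy learning.

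## 1 Introduction

Two runs of a reinforcement learning (RL) algorithm often return different policies. Replicability (Impagliazzo et al., 2022) asks that they agree whenever they share a random seed. Exploration makes this difficult, because the runs must agree on which parts of the environment are worth learning, although each discovers the environment differently.

Hopkins et al. (2026) gave the best known solution. They repeat an ordinary explorer about $S/\rho^2$ times and round the average outcome. Every repetition tries every action, which leads to $\tilde O(\mathrm{poly}(H)S^2A/(\varepsilon^2\rho^2))$ episodes. They show that $S^2A$ is necessary if all state-action pairs are sampled equally often. Their lower bound for general episodic algorithms scales only as $S^2$, and they leave open whether adaptive sampling can do better.

We answer this question with an idea from RL from human feedback. Huang et al. (2025) observed that, under KL regularization, a small value gap implies good coverage of the optimal policy. A learner can therefore collect data with a policy distilled from its own earlier data, which they call *self-transfer*. The difficulty of exploration then affects only a burn-in term. We use this mechanism to separate $A$ from $1/\rho^2$.

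- In Sec. 3, we define a regularized exploration objective with a random reference policy. Its optimum puts non-negligible mass on only $O(SH)$ pairs in expectation, and sub-optimality controls the coverage of these pairs.
- In Sec. 4, we give a replicable explorer that uses $\tilde O(\mathrm{poly}(H)(SA+S^2/\rho^2)/\varepsilon)$ episodes. This is our main result.
- In Sec. 5, we use it to learn an $\varepsilon$-optimal policy replicably in $\tilde O(\mathrm{poly}(H)(SA+S^2/\rho^2)/\varepsilon^2)$ episodes.
- In Sec. 6, we show that both results are optimal in $S,A,\varepsilon,\rho$. For sufficiently small $\rho$, policy learning takes $\tilde\Theta(H^4S^2/(\varepsilon^2\rho^2))$ episodes.

### 1.1 Related Work

**Replicable RL and Bandits.** Eaton et al. (2023) and Karbasi et al. (2023) initiated replicable RL, the latter with a simulator. From Hopkins et al. (2026) we take the overall design: first agree on how reachable the states are, then run backward induction with a joint exponential mechanism. That mechanism builds on Ghazi et al. (2021). The composition theorem of Banihashem et al. (2026) recovers the $S^2A$ bound for $S$ parallel best-arm problems. Replicable bandit algorithms must reproduce the whole action sequence, which is a different requirement (Esfandiari et al., 2023; Komiyama et al., 2024; Deb and Banerjee, 2026).

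**Coverage and Regularization.** Convex objectives for non-replicable exploration appear in Hazan et al. (2019), Amortila et al. (2024) and Ridel and Cohen (2026). The coverage inequality of Huang et al. (2025, Lem. 3.1) has a coefficient exponential in the inverse temperature. We need a low temperature, so we prove a Hellinger version with a polynomial coefficient.

**Other Tools.** Isolating an optimum by random perturbation is classical (Mulmuley et al., 1987; Kalai and Vempala, 2005). We also use pessimism (Jin et al., 2021) and gradient truncation (Allen-Zhu and Orecchia, 2015). Our lower bounds follow the isoperimetric view of Hopkins et al. (2024) and the reductions to sign estimation in Bun et al. (2023) and Hopkins et al. (2026). Zhang (2026) uses a related differential argument for pointwise replicability.

## 2 Preliminary

### 2.1 Episodic MDPs and Replicability

A *node* $u=(h,s)$ is a state in layer $h\in[H]$. There are $d:=SH$ nodes. Episodes start at a fixed root $o$; a random initial state can be modeled with one extra layer. A *pair* $i=(u,a)$ yields a random reward in $[0,1]$ and, if $h<H$, a next node drawn from $P_i$. Rewards and transitions are unknown, and the learner can only run episodes from the root.

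We write $v(\pi)$ for the expected return of $\pi$. A learner is $(\varepsilon,\delta)$-PAC if, with probability at least $1-\delta$, it returns a deterministic Markov policy whose return is within $\varepsilon$ of optimal.

An algorithm is **$\rho$-replicable** if, on every MDP, two runs with the same internal randomness and independent environment randomness return the same output with probability at least $1-\rho$. Its cost is its worst-case number of episodes. Throughout, $\varepsilon,\rho,\delta\in(0,1)$.

**Additional Notation.** For nonnegative vectors, let $\mathbb H^2(m,m'):=\sum_x(\sqrt{m(x)}-\sqrt{m'(x)})^2$. The metric $\mathbb H$ does not increase when coordinates are merged or deleted. For probability distributions, $\mathrm{TV}\le\mathbb H$, and $\mathbb H^2$ is subadditive over products. Set
$$L:=\Big\lceil C_0\log\frac{2SAH}{\varepsilon\rho}\Big\rceil,\qquad \eta:=e^{-L}.$$
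The symbols $C$ and $\lesssim$ hide absolute constants independent of $C_0$. We take $C_0$ so large that $L$ exceeds all these constants, and $e^{L/2}$ exceeds every polynomial in $S,A,H,L,1/\varepsilon,1/\rho$ appearing below. $\tilde O$ hides polylogarithmic factors.

### 2.2 Replicable Exploration Setting

For a mixture of policies $\nu$, let $\nu(u)$ be its probability of visiting $u$.

**Definition 2.1 (Coverage Certificate).** A vector $w\in(0,1]^d$ and a mixture $\nu$ form an $(\varepsilon,\kappa)$-certificate if:

- **(I)** for every policy and every stopping time $\sigma\le H$, we have $\mathbb E[w_{u_\sigma}]\le\varepsilon$;
- **(II)** every node with $w_u<1/e$, called *known*, has $\nu(u)\ge \varepsilon/(\kappa d\,w_u)$.

By (I), no policy leaves the known nodes with probability above $e\varepsilon$. By (II), one mixture samples all known nodes, at rates specified by $w$. This is a weighted form of the ignorable state sets of Hopkins et al. (2026). An explorer is *replicable* if $w$ is replicable. The mixture $\nu$ may differ between runs.

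### 2.3 Background on Correlated Sampling

**Lemma 2.2 (Kleinberg and Tardos, 2002; Holenstein, 2007).** For every finite set, there is a procedure $\mathrm{CS}$ that maps a distribution $p$ and a random seed to a sample from $p$. With a common seed, $\Pr[\mathrm{CS}(p)\ne\mathrm{CS}(p')]\le2\,\mathrm{TV}(p,p')$.

It therefore suffices for each run to approximate a *canonical* distribution, meaning one determined by the MDP and the seed alone.

## 3 How Regularization Separates Actions from Replicability

### 3.1 An Exploration Objective and Its Structure

Set
$$\tau:=\frac1{HL^3},\qquad M:=\frac{dL^2}{\varepsilon}.$$
From the seed, draw $\xi_i:=E_i/(HL)-2/H$ for each pair, where the $E_i$ are independent standard exponentials. The event $\mathcal E_\xi:=\{\xi_i\le-1/H\text{ for all }i\}$ has probability at least $1-dA\eta$.

A *stopping policy* is a Markov policy with an extra action $\bot$, which is forced in layer $H$. After $\bot$, the episode continues arbitrarily and is ignored. For a path $\omega=(u_1,a_1,\dots,u_k,\bot)$ from the root, we write:

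- $P(\omega)$ for the product of its transition probabilities;
- $\pi(\omega)$ for the product of its decision probabilities;
- $\xi(\omega)$ for the sum of $\xi_i$ over its pairs.

For $y\in\mathbb R^d$, define
$$m_{y,\pi}(\omega):=M\,P(\omega)\,\pi(\omega)^{1-\tau}e^{\xi(\omega)+y_{u_k}},\qquad J(y,\pi):=\sum_\omega m_{y,\pi}(\omega),\qquad J(y):=\max_\pi J(y,\pi).$$
Thus $e^{y_u}$ is a reward for stopping at $u$, and the exponent $1-\tau$ rewards randomization.

By Hölder's inequality and backward induction, $J(y)=MV_o$, and the maximum is attained by $\pi_y$, where
$$Q_{u\bot}=e^{y_u},\qquad Q_i=e^{\xi_i}P_iV,\qquad V_u=\|Q_{u\cdot}\|_{1/\tau},\qquad \pi_y(a|u)=(Q_{ua}/V_u)^{1/\tau}.\tag{1}$$
This is a KL-regularized policy with scores $\log P_iV$, temperature $\tau$ and random reference weights $e^{\xi_i/\tau}$.

Write $m_y:=m_{y,\pi_y}$. For a path measure $m$, let $m(i)$ be the mass of paths using pair $i$. Let $g_u(y)$ be the $m_y$-mass of paths ending at $u$. The canonical target is
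$$y^*:=\arg\min_y\Phi(y),\qquad \Phi(y):=J(y)+\tfrac12\|y\|_2^2.$$
We set $m^*:=m_{y^*}$ and $F(y):=\Phi(y)-\Phi(y^*)$. The next three lemmas are proved in Appx. A.

**Lemma 3.1 (Validity of the Target).** If $\xi\le0$, then $y^*\in[-L/2,0]^d$ and $J(y^*)\le dL/2$. Moreover, every $w\le e^{y^*+1}$ satisfies Def. 2.1-(I).

**Lemma 3.2 (Sub-optimality Controls Coverage).** For all $y$ and $\pi$,
$$J(y)-J(y,\pi)\ge\frac\tau2\,\mathbb H^2(m_y,m_{y,\pi}),\tag{2}$$
$$F(y)\ge\frac12\|y-y^*\|_2^2+\frac\tau4\,\mathbb H^2(m_y,m^*).\tag{3}$$

To read this as a coverage bound, use $x\le2x'+2(\sqrt x-\sqrt{x'})^2$ in each layer. This gives
$$\sum_i\big(m^*(i)-2m_{y,\pi}(i)\big)_+\le\frac{16H}{\tau}\big(F(y)+J(y)-J(y,\pi)\big).$$
The optimal mass that a candidate fails to cover is thus bounded by its sub-optimality.

**Lemma 3.3 (Sparsity of the Target).** Let $\mathcal C:=\{i:m^*(i)\ge\eta\}$. Then $\mathbb E[\,|\mathcal C|\,\mathbb 1_{\mathcal E_\xi}]\le22d$.

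Sparsity need not hold node by node. For example, the root must use many actions if each is the only route to some state. The proof instead bounds the total through the rank of a Jacobian.

### 3.2 Consequences for Algorithm Design

**Principle 1: Estimate All Pairs Coarsely and Few Pairs Precisely.** By Lem. 3.3, only $O(d)$ pairs need an accuracy that depends on $\rho$. The other pairs need only an accuracy that makes the error contract.

**Principle 2: Collect the Precise Samples by Self-Transfer.** The set $\mathcal C$ is unknown, and we never try to identify it. By Lem. 3.2, the previously distilled policy covers it up to an error proportional to the current sub-optimality. The coarse samples handle the remaining error.

## 4 Provably Efficient Replicable Exploration

**Outline of the Algorithm.** Alg. 1 runs truncated gradient descent on $\Phi$, whose gradient is $y+g(y)$. Each round distills an approximation of $\pi_y$ and estimates $g(y)$ by running it. The parameters, with sample sizes rounded up, are
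$$\alpha:=\tau/L^2,\qquad T:=L^2/\alpha,\qquad N_0:=H^6L^{21}M,\qquad N_1:=H^3L^{13}dM/\rho^2.$$
Only $N_0$ is spent once per action, and only $N_1$ depends polynomially on $1/\rho$.

For $y\in[-L,0]^d$, let $\mathrm{Rd}(y)$ be the product distribution on $\{-L,\dots,0\}^d$ whose coordinate $u$ equals $k$ with probability proportional to $(1-|y_u-k|)_+^2$.

> **Algorithm 1: Replicable Exploration by Self-Transfer**
>
> Set $y^1=0$. Let $\pi^0=\nu^1$ be the policy that stops immediately. For $t=1,\dots,T$:
>
> 1. **Collect.** For each layer $h<H$, draw a separate batch with two parts.
>    - For each action $a$, run $\nu^t$ for $N_0$ episodes. If it reaches layer $h$, play $a$ there.
>    - Run $\pi^{t-1}$ for $N_1$ episodes.
>
>    The layer-$h$ transitions in this batch give counts $n_i$ and empirical distributions $\hat P_i$.
> 2. **Distill.** Call $u$ *open* if $y^t_u\le-1/(2H)$. Going backward through the layers, *keep* $i=(u,a)$ if $u$ is open, $n_i>0$ and $\hat P_i\hat V\ge e^{y^t_u}/8$. Otherwise *drop* it. Set
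>    $$\hat Q_{u\bot}=e^{y^t_u},\qquad \hat Q_i=\begin{cases}e^{\xi_i}\hat P_i\hat V&\text{if kept},\\0&\text{if dropped},\end{cases}\qquad \hat V_u=\|\hat Q_{u\cdot}\|_{1/\tau},$$
>    and $\pi^t(a|u)=(\hat Q_{ua}/\hat V_u)^{1/\tau}$.
> 3. **Evaluate.** Run $\pi^t$ for $N_1$ fresh episodes. Let $\hat g_u$ be the sample mean of
>    $$Me^{y^t_u+\xi(\omega)}\min\{\pi^t(\omega)^{-\tau},e\}\,\mathbb 1[\omega\text{ ends at }u].$$
> 4. **Update.** Set $y^{t+1}_u=(1-\alpha)y^t_u-\alpha\min\{\hat g_u,L\}$. Let $\nu^{t+1}$ be the uniform mixture of $\pi^1,\dots,\pi^t$.
>
> **Return** $w=\exp(\mathrm{CS}(\mathrm{Rd}(y^{T+1})))$ and $\nu=\nu^{T+1}$.

The iterates stay in $[-L,0]^d$, and each coordinate moves by at most $\alpha L\le\tau$ per round.

### 4.1 Details of One Round

Write
$$F_t:=F(y^t),\qquad D_t:=\mathbb H^2(m_{y^t},m_{y^t,\pi^t}),\qquad Z:=1+|\mathcal C|/d,$$
with $F_0=D_0=0$. The following lemmas hold on an event $\mathcal E\subseteq\mathcal E_\xi$ of probability at least $1-\rho/4$. We define this event and give the proofs in Appx. B.

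A node's stopping reward falls only when the node is visited. The earlier policies can therefore sample every open node.

**Lemma 4.1 (Coarse Coverage).** If $t\le T+1$ and $y^t_u\le-1/(2H)$, then $\nu^t(u)\ge(e^{-y^t_u}-1)/(L^3M)$.

The next lemma is the self-transfer step. Its statistical error depends on $|\mathcal C|$ in place of the total number of pairs.

**Lemma 4.2 (Distillation Error).** $D_t\le L^{-5}(F_t+F_{t-1}+D_{t-1}+\rho^2Z)$.

**Lemma 4.3 (Descent).** $F_{t+1}\le(1-\alpha/2)F_t+\alpha L^3(D_t+L^{-5}\rho^2)$.

### 4.2 Main Theorem and Interpretation

**Theorem 4.4 (Replicable Exploration).** There is a vector $w^*$, determined by the MDP and the seed, with the following property. With probability at least $1-\rho/2$, Alg. 1 returns $w=w^*$, and $(w,\nu)$ is an $(\varepsilon,L^6)$-certificate. In particular, Alg. 1 is $\rho$-replicable. Its number of episodes is
$$\tilde O\Big(\frac{H^9SA}{\varepsilon}+\frac{H^7S^2}{\varepsilon\rho^2}\Big).$$

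The first term is the cost of discovering the environment, which a non-replicable explorer also pays up to horizon factors. The second is the cost of agreeing on the result, and it depends on $A$ only logarithmically. Compared with the bound for the explorer of Hopkins et al. (2026), this term is smaller by a factor $A/\varepsilon$, ignoring powers of $H$.

## 5 From Exploration to Policy Learning

The certificate assigns a replicable temperature to each known node. We then use backward induction with rollouts (Bagnell et al., 2003), with one self-transfer step per layer.

> **Algorithm 2: Replicable Policy Learning**
>
> Run Alg. 1 with $\varepsilon_0:=\varepsilon/(6H)$ and $\rho/2$, and let $L$ and $\eta$ be the values used in that call. Set
> $$\beta_u=\frac{\varepsilon}{4HL^2}\sqrt{\frac{w_u}{\varepsilon_0}},\qquad N_2=\frac{dH^4L^{13}}{\varepsilon^2},\qquad N_3=N_2\Big(A+\frac{SH^2}{\rho^2}\Big).$$
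> Draw standard exponentials $G_{ua}$ from the seed. For action values $q$, let $p_u[q](a)\propto\exp(q(u,a)/\beta_u+LG_{ua})$. For $h=H,\dots,1$:
>
> 1. For each $a$, run $N_2$ episodes that follow $\nu$ to layer $h$, play $a$, and then follow the policy already chosen. Average the returns from layer $h$ onward to obtain $\tilde q(u,a)$.
> 2. Run $N_3$ fresh episodes in the same way, with $a\sim\frac12p_u[\tilde q]+\frac12\mathrm{Unif}$. Average their returns to obtain $\hat q(u,a)$.
> 3. Choose the actions at the known nodes of layer $h$ by $\mathrm{CS}(\bigotimes_u p_u[\hat q])$. Choose action 1 elsewhere.

Empty averages are set to zero. A standard selection among $O(\log(2/\delta))$ copies reduces the failure probability to $\delta$. Proofs are in Appx. C.

**Theorem 5.1.** There is a $\rho$-replicable $(\varepsilon,\delta)$-PAC learner whose number of episodes is
$$\tilde O\Big(\frac{H^{10}SA}{\varepsilon^2}+\frac{H^8S^2}{\varepsilon^2\rho^2}\Big).$$

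With a larger burn-in, the power of $H$ in the second term can be reduced.

**Proposition 5.2.** There is a $\rho$-replicable $(\varepsilon,\delta)$-PAC learner that uses $\tilde O\big(H^4S^2/(\varepsilon^2\rho^2)+\mathrm{poly}(S,A,H)/\varepsilon^2\big)$ episodes.

## 6 Lower Bounds

**Theorem 6.1.** Let $S,H\ge4$, $A\ge2$, $\varepsilon\le1/1000$ and $\rho\le1/100$.

- **(a)** Fix any finite $\kappa$. A $\rho$-replicable explorer that returns an $(\varepsilon,\kappa)$-certificate with probability at least $0.99$ needs $\Omega(H^2S^2/(\varepsilon\rho^2))$ episodes. If $H\ge\log_2S+2$, it also needs $\Omega(SA/\varepsilon)$ episodes.
- **(b)** A $\rho$-replicable $(\varepsilon,0.01)$-PAC learner needs $\Omega(H^4S^2/(\varepsilon^2\rho^2))$ episodes.

The proof is in Appx. D. Part (a) matches Thm. 4.4 up to logarithms and powers of $H$.

Hopkins et al. (2026) state the bound in (b), up to logarithms, for the number of transitions. Ours counts episodes, so it is stronger by a factor $H$. By Prop. 5.2, it is tight up to logarithms once $\rho\le1/\mathrm{poly}(S,A,H)$.

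Even a non-replicable learner needs $\Omega(H^3SA/\varepsilon^2)$ episodes when $S\ge C$ and $H\ge C\log S$ (Domingues et al., 2021). Together with (b), this shows that Thm. 5.1 is optimal in $S,A,\varepsilon,\rho$.

## 7 Conclusion

In episodic MDPs, the cost of trying all actions and the cost of replicability add. This follows from a sparse regularized target and from the coverage that near-optimal policies provide. Two questions remain. We have not determined the best powers of $H$ for exploration, or for policy learning at moderate $\rho$. Also, as in the $S^2A$ algorithm of Hopkins et al. (2026), the generic correlated sampling procedure takes exponential time. The other steps of Algs. 1 and 2 take polynomial time.

## References

- Allen-Zhu, Z. and Orecchia, L. Using optimization to break the epsilon barrier. SODA, 2015.
- Amortila, P., Foster, D., and Krishnamurthy, A. Scalable online exploration via coverability. ICML, 2024.
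- Bagnell, J. A., Kakade, S., Ng, A., and Schneider, J. Policy search by dynamic programming. NeurIPS, 2003.
- Banihashem, K., Bateni, M., Esfandiari, H., Goudarzi, S., and Hajiaghayi, M. Replicable composition. arXiv:2604.10423, 2026.
- Bun, M. et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
- Deb, R. and Banerjee, A. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.
- Domingues, O., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- Eaton, E., Hussing, M., Kearns, M., and Sorrell, J. Replicable reinforcement learning. NeurIPS, 2023.
- Esfandiari, H. et al. Replicable bandits. ICLR, 2023.
- Ghazi, B., Kumar, R., and Manurangsi, P. User-level differentially private learning via correlated sampling. NeurIPS, 2021.
- Hazan, E., Kakade, S., Singh, K., and Van Soest, A. Provably efficient maximum entropy exploration. ICML, 2019.
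- Holenstein, T. Parallel repetition: Simplifications and the no-signaling case. STOC, 2007.
- Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. Replicability in high dimensional statistics. FOCS, 2024.
- Hopkins, M., Liu, S., Ye, C., and Yoshida, Y. From generative to episodic: Sample-efficient replicable reinforcement learning. ICML, 2026. arXiv:2507.11926.
- Huang, J., Li, B., Dann, C., and He, N. Can RLHF be more efficient with imperfect reward models? A policy coverage perspective. ICML, 2025.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. STOC, 2022.
- Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? ICML, 2021.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. JCSS, 2005.
- Karbasi, A., Velegkas, G., Yang, L., and Zhou, F. Replicability in reinforcement learning. NeurIPS, 2023.
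- Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
- Komiyama, J., Ito, S., Yoshida, Y., and Koshino, S. Replicability is asymptotically free in multi-armed bandits. arXiv:2402.07391, 2024.
- Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. STOC, 1987.
- Ridel, O. and Cohen, A. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- Zhang, G. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.

## Outline of the Appendix

- Appx. A: Structure of the regularized objective.
- Appx. B: Analysis of the explorer.
- Appx. C: Policy learning.
- Appx. D: Lower bounds.

## A Proofs for Section 3

### A.1 Basic Facts

The function $J$ is smooth in $(y,\xi)$ by (1). It is jointly convex, as a maximum of convex functions. The envelope theorem gives
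$$\partial J/\partial y_u=g_u(y),\qquad \partial J/\partial\xi_i=m_y(i).$$

Define the transition kernel $\tilde P_i(u'):=P_i(u')V_{u'}/P_iV$. Substituting $\pi_y(a|u)^{-\tau}=V_u/Q_{ua}$ into the definition of $m_y$ gives
$$m_y(\omega)=J(y)\tilde P(\omega)\pi_y(\omega).\tag{4}$$
For every $\pi$, the product $\tilde P(\omega)\pi(\omega)$ is a probability distribution on paths. Hence
$$\sum_\omega m_y(\omega)\frac{\pi(\omega)}{\pi_y(\omega)}=J(y).\tag{5}$$

Young's inequality gives $(\pi/\pi_y)^{1-\tau}e^{x}\le(1-\tau)\pi/\pi_y+\tau e^{x/\tau}$. Summing against $m_y$ and using (5), we obtain
$$J(y+\Delta)\le J(y)+\tau\sum_ug_u(y)(e^{\Delta_u/\tau}-1).$$
Since $e^x\le1+x+x^2$ for $x\le1$, whenever $\|\Delta\|_\infty\le\tau$ we have
$$\Phi(y+\Delta)\le\Phi(y)+\langle y+g(y),\Delta\rangle+\frac1\tau\sum_u(1+g_u(y))\Delta_u^2.\tag{6}$$

Finally, $\sum_\omega P(\omega)\le(A+1)^H$, and the same bound holds for path prefixes of a fixed length. For $p\in[0,1]$, splitting at $p=e^{-1/\tau}$ gives the first inequality below. The second follows from the choice of $\tau$:
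$$p^{1-\tau}\le ep+e^{1-1/\tau},\qquad M(A+1)^He^{1-1/\tau}\le\eta.\tag{7}$$
If $\xi\le0$, it follows that $g_u(y)\le3Me^{y_u}\le e^{L/2+y_u}$. In particular,
$$g_u(y)\ge1\quad\Longrightarrow\quad y_u\ge-L/2.\tag{8}$$

### A.2 Proof of Lemma 3.1

Stationarity gives $y^*_u=-g_u(y^*)\le0$. If $y^*_u<-L/2$, then $g_u(y^*)>1$, contradicting (8). Therefore $y^*\in[-L/2,0]^d$ and $J(y^*)=\sum_ug_u(y^*)\le dL/2$.

The supremum of $\mathbb E[e^{y^*_{u_\sigma}}]$ over policies and stopping times is attained by a deterministic Markov stopping policy $\pi$. For this policy, $\pi(\omega)\in\{0,1\}$. Since $\xi(\omega)\ge-2$,
$$Me^{-2}\,\mathbb E[e^{y^*_{u_\sigma}}]\le J(y^*,\pi)\le dL/2.$$
So every policy and stopping time satisfy $\mathbb E[w_{u_\sigma}]\le e^3dL/(2M)\le\varepsilon$. ∎

### A.3 Proof of Lemma 3.2

Let $R(\omega):=(\pi(\omega)/\pi_y(\omega))^{1-\tau}$, so that $m_{y,\pi}=Rm_y$. By (5),
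$$J(y)-J(y,\pi)=\sum_\omega m_y(\omega)f(R(\omega)),\qquad f(R):=\tau+(1-\tau)R^{1/(1-\tau)}-R.$$
We have $f(1)=f'(1)=0$ and $f''(R)=\frac\tau{1-\tau}R^{\tau/(1-\tau)-1}$.

- For $R\ge1$, we have $f''\ge\frac\tau2R^{-3/2}$, so $f(R)\ge\tau(\sqrt R-1)^2$.
- For $R\le1$, we have $f''\ge\tau$, so $f(R)\ge\frac\tau2(1-R)^2\ge\frac\tau2(1-\sqrt R)^2$.

This proves (2).

Next let $\Delta:=y-y^*$ and $\pi^*:=\pi_{y^*}$. Using $y^*=-g(y^*)$,
$$F(y)=\tfrac12\|\Delta\|_2^2+\big[J(y)-J(y,\pi^*)\big]+\sum_ug_u(y^*)\big(e^{\Delta_u}-1-\Delta_u\big).$$
By (2), the bracket is at least $\frac\tau2\mathbb H^2(m_y,m_{y,\pi^*})$. Since $e^x-1-x\ge(e^{x/2}-1)^2$, the last sum is at least $\mathbb H^2(m_{y,\pi^*},m^*)$. The triangle inequality gives (3). ∎

### A.4 Proof of Lemma 3.3

We restrict attention to pairs at reachable nodes in layers $h<H$, since all other pairs have zero mass. Write $z_i(\xi):=m^*(i)>0$.

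The function $\Psi(\xi):=\min_y\Phi(y;\xi)$ is convex by joint convexity. It is smooth by the implicit function theorem, because $\nabla_y^2\Phi\succeq I$. Its gradient is $z$.

**Step 1: Few pairs respond slowly to their own perturbation.** Let $X_u$ be the $m^*$-mass of paths through $u$, and evaluate $V$ at $y^*$. By (1) and (4), for $i=(u,a)$,
$$\tau\log z_i=\xi_i+\big[\tau\log X_u+\log P_iV-\log V_u\big].$$
The brackets depend on $\xi$ only through $(X,V)$, which has at most $2d$ coordinates. With $W:=\mathrm{diag}(z)$, differentiation shows that $\tau W^{-1}\nabla^2\Psi-I$ has rank at most $2d$.

The matrix $B:=\tau W^{-1/2}\nabla^2\Psi\,W^{-1/2}$ is similar to $\tau W^{-1}\nabla^2\Psi$, so it acts as the identity on a subspace of codimension at most $2d$. It is also symmetric and positive semidefinite. Hence $B\succeq\Pi$, where $\Pi$ is the orthogonal projector onto that subspace. It follows that
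$$\sum_i(1-B_{ii})_+\le\sum_i(1-\Pi_{ii})\le2d.$$
Call $i$ *slow* at $\xi$ if $B_{ii}=\tau\,\partial\log z_i/\partial\xi_i<1/2$. At every $\xi$, at most $4d$ pairs are slow.

**Step 2: A pair in $\mathcal C$ is slow at many nearby points.** Let $\mu:=1/(HL)$, and let $\mathbf e_i$ be the $i$-th unit vector. Suppose $\mathcal E_\xi$ holds and $i\in\mathcal C$.

For $s\in[0,\mu]$ we have $\xi+s\mathbf e_i\le0$, so $z_i\le dL/2\le e^L$ along this segment by Lem. 3.1. Thus $\log z_i$ is nondecreasing along the segment and rises by at most $2L$. The set of $s$ at which $i$ is not slow therefore has length at most $4\tau L\le\mu/2$. Hence
$$\mathbb 1[i\in\mathcal C,\ \mathcal E_\xi]\le\frac2\mu\int_0^\mu\mathbb 1[i\text{ is slow at }\xi+s\mathbf e_i]\,ds.$$
The density of $\xi+s\mathbf e_i$ is at most $e^{s/\mu}\le e$ times that of $\xi$. Taking expectations and summing over $i$ gives the bound $2e\cdot4d\le22d$. ∎

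## B Proofs for Section 4

### B.1 The Good Event

Assume $\mathcal E_\xi$. For $y\le0$, backward induction gives $V,\hat V\le2^\tau$, because $1+2Ae^{-L^3}\le2$. In particular, $J(y)\le2M$.

Let $x^t(u)$ and $x^t(i)$ be the probabilities that $\pi^t$ reaches $u$ and plays $i$, respectively. In step 3 of round $t$, let $f^t(u)$ be the fraction of episodes ending at $u$, and let $\bar g_u$ be the conditional mean of $\hat g_u$.

The event $\mathcal E$ consists of $\mathcal E_\xi$ and the following statements, for all rounds, nodes and pairs $i=(u,a)$ in layers $h<H$:

- **(E1)** $n_i\ge\frac12\big(N_0\nu^t(u)+N_1x^{t-1}(i)\big)-CL$.
- **(E2)** If $n_i>0$, then $|\hat P_i\hat V-P_i\hat V|\le C\big(\sqrt{L\,P_i\hat V/n_i}+L/n_i\big)$.
- **(E3)** $f^t(u)\le2x^t(u)+CL/N_1$.
- **(E4)** $(\sqrt{\hat g_u}-\sqrt{\bar g_u})^2\le CLM/N_1$.

Here (E3) and (E4) include the nodes of layer $H$. Throughout this appendix, visits count only up to the stopping time. Continuing after $\bot$ can only increase the probabilities in Def. 2.1-(II).

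By Bernstein's inequality, each statement fails with probability at most $2\eta$. For (E2), we condition on the batches of later layers, which determine the relevant entries of $\hat V$, and on the pairs played in layer $h$. For (E4), each summand lies in $[0,eM]$. A union bound gives $\Pr[\mathcal E]\ge1-\rho/4$. We work on $\mathcal E$ below.

### B.2 Proof of Lemma 4.1

The update gives $-y^{s+1}_u\le-y^s_u+\alpha\min\{\hat g_u,L\}$. Also $\hat g_u\le eMe^{y^s_u}f^s(u)$. Hence
$$e^{-y^{s+1}_u}-e^{-y^s_u}\le2\alpha\hat g_ue^{-y^s_u}\le2e\alpha Mf^s(u).$$
Summing over $s<t$, and using (E3) and $\alpha T=L^2$, gives
$$e^{-y^t_u}-1\le4eL^2M\,\nu^t(u)+CL^3M/N_1.$$
The left side is at least $1/(2H)$, and the last term is at most $1/(4H)$. Rearranging proves the lemma. ∎

### B.3 Proof of Lemma 4.2

Write $y=y^t$, $m=m_{y^t}$, $\hat m=m_{y^t,\pi^t}$ and $m'=m_{y^{t-1},\pi^{t-1}}$. Set $K:=H^5L^{17}$ and $\zeta:=L/\sqrt K$. Then $H\zeta\le\tau/16$ and $H^2\zeta^2\tau^{-3}=L^{-6}$.

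**Step 1: Local errors.** At an open node, $e^{-y_u}-1\ge e^{-y_u}/(4H)$. Lem. 4.1 and (E1) therefore give
$$n_i\ge Ke^{-y_u}+\tfrac12N_1x^{t-1}(i).\tag{9}$$
By (E2), a pair at an open node with $P_i\hat V<e^{y_u}/16$ is dropped. Any other pair at an open node has relative error $\lesssim\sqrt{L/(n_iP_i\hat V)}\lesssim\sqrt{L/K}$.

Consequently, dropped pairs at open nodes have $P_i\hat V\le e^{y_u}/4$. For kept pairs, $b_i:=\log(\hat P_i\hat V/P_i\hat V)$ satisfies
$$b_i^2\lesssim\frac L{n_iP_i\hat V},\qquad |b_i|\le\zeta.\tag{10}$$

**Step 2: Dropped pairs have negligible mass.** Let $\gamma:=(A+1)^\tau e^\zeta$, so that $\gamma^H\le2$. We show by backward induction that $V_u\le\gamma^{H-h}\hat V_u$ in layer $h$. The two sides are equal in layer $H$. In an earlier layer, there are three kinds of pairs.

- A kept pair has $Q_i\le\gamma^{H-h-1}e^\zeta\hat Q_i$.
- A dropped pair at an open node has $Q_i\le2P_i\hat V\le e^{y_u}/2$.
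- A pair at a node that is not open has $Q_i\le2^\tau e^{-1/H}\le2^\tau e^{-1/(2H)}e^{y_u}\le e^{y_u}$.

Since $V_u\le(A+1)^\tau\max_aQ_{ua}$ and $\hat V_u\ge\max_a\hat Q_{ua}$, with $\bot$ included in both maxima, the induction closes. Thus $V\le2\hat V$.

By (1), the last two cases also give $\pi_y(a|u)\le2e^{-L^3/2}$ for every dropped pair. By (4), $m(i)\le2M\pi_y(a|u)$. Hence
$$\sum_{i\text{ dropped}}m(i)\le\eta.\tag{11}$$

**Step 3: The distilled policy is close to $\pi_y$.** Put $b_i=-\infty$ for dropped pairs, and let $r(\omega):=\exp(\sum_{i\in\omega}b_i)-1$. Then $r\le\tau/8$.

The recursion in step 2 of Alg. 1 is exactly (1) with $\xi+b$ in place of $\xi$. So $\pi^t$ maximizes $\sum_\omega m_{y,\pi}(1+r)$, which implies $\sum(m-\hat m)\le\sum(\hat m-m)r$. Write
$$\hat m-m=2\sqrt m(\sqrt{\hat m}-\sqrt m)+(\sqrt{\hat m}-\sqrt m)^2.$$
By (2) and Cauchy–Schwarz,
$$\frac\tau2D_t\le2\sqrt{D_t\sum_\omega mr^2}+\frac\tau8D_t.$$
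A path with only kept pairs has $r^2\le4H\sum_{i\in\omega}b_i^2$. Any other path has $r^2=1$. With (11), this gives
$$D_t\lesssim\tau^{-2}\Big(H\sum_{i\text{ kept}}m(i)b_i^2+\eta\Big).\tag{12}$$
No pair is kept when $t=1$, so the lemma holds in that case. Assume $t\ge2$.

**Step 4: Self-transfer.** Split each path through $i$ into its prefix ending at $i$ and its continuation. Apply (7) to the prefix, and bound the continuation by the optimal value at $y^{t-1}$. This value is at most $2$. Since $\|y^t-y^{t-1}\|_\infty\le\tau$, it is also at most $e^\tau V\le3\hat V$. We obtain
$$m'(i)\le9M\,x^{t-1}(i)\,P_i\hat V+2\eta.$$
By (9) and (10), every kept pair therefore has $m'(i)b_i^2\lesssim LM/N_1+\eta$.

We compare $m$ with $m'$ inside $\mathcal C$, and with $m^*$ outside it:
$$m(i)\le\begin{cases}2m'(i)+2\big(\sqrt{m(i)}-\sqrt{m'(i)}\big)^2,&i\in\mathcal C,\\[2pt]2\eta+2\big(\sqrt{m(i)}-\sqrt{m^*(i)}\big)^2,&i\notin\mathcal C.\end{cases}$$
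The events that a path uses $i$ are disjoint within each layer. Hence
$$\sum_{i\text{ kept}}m(i)b_i^2\lesssim\frac{|\mathcal C|LM}{N_1}+dA\eta+H\zeta^2\big(\mathbb H^2(m,m')+\mathbb H^2(m,m^*)\big).$$
By (3) and the triangle inequality through $m^*$ and $m_{y^{t-1}}$, the last parenthesis is $\lesssim(F_t+F_{t-1})/\tau+D_{t-1}$. Substituting into (12) yields
$$D_t\lesssim L^{-6}(\rho^2Z+F_t+F_{t-1}+D_{t-1}).$$
One factor of $L$ absorbs the constant. ∎

### B.4 Proof of Lemma 4.3

Write $y=y^t$ and $g=g(y^t)$, and define
$$\nabla_u:=y_u+g_u,\qquad k_u:=y_u+\min\{g_u,L\},\qquad \chi_u:=\min\{\hat g_u,L\}-\min\{g_u,L\}.$$
The step taken is $-\alpha(k+\chi)$.

If $g_u\le L$, then $k_u=\nabla_u$. If $g_u>L$, then (8) gives $k_u\in[L/2,L]$ and $\nabla_u\in[g_u/2,g_u]$. In both cases,
$$(1+g_u)k_u^2\le4L\nabla_uk_u,\qquad \nabla_u^2\le(1+g_u)\nabla_uk_u.\tag{13}$$

Let $\Gamma:=\sum_u\nabla_uk_u$. Strong convexity gives
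$$F_t\le\sum_u\Big[\nabla_u(y_u-y^*_u)-\tfrac12(y_u-y^*_u)^2\Big]\le\Gamma.$$
Indeed, a summand is at most $\nabla_u^2/2$ in the first case and at most $\nabla_uL/2$ in the second.

By (13), $|\nabla_u\chi_u|\le\frac14\nabla_uk_u+(1+g_u)\chi_u^2$. Apply (6), using (13) and $\alpha/\tau=L^{-2}$:
$$F_{t+1}\le F_t-\alpha\Big(\frac34-\frac8L\Big)\Gamma+2\alpha\sum_u(1+g_u)\chi_u^2\le\Big(1-\frac\alpha2\Big)F_t+2\alpha\sum_u(1+g_u)\chi_u^2.$$

Next, $(1+g_u)\chi_u^2\le20L^2(\sqrt{\hat g_u}-\sqrt{g_u})^2$. To see this, consider two cases.

- If $g_u\le4L$, use $|\chi_u|\le2\sqrt L\,|\sqrt{\hat g_u}-\sqrt{g_u}|$.
- If $g_u>4L$ and $\chi_u\ne0$, then $\hat g_u<L$. So $(\sqrt{\hat g_u}-\sqrt{g_u})^2\ge g_u/4$, while $|\chi_u|\le L$.

It remains to bound $\mathbb H^2(\hat g,g)$. The truncation in step 3 affects only paths with $\pi^t(\omega)<e^{-1/\tau}$. By (7), $\bar g$ is within $\eta$ of the endpoint marginal of $m_{y^t,\pi^t}$ in $\ell_1$, and hence in $\mathbb H^2$. With (E4),
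$$\mathbb H^2(\hat g,g)\lesssim dLM/N_1+\eta+D_t\lesssim L^{-5}\rho^2+D_t.$$
Combining these bounds proves the lemma. ∎

### B.5 Proof of Theorem 4.4

**Convergence.** Let $B_t:=\rho^2Z/L+2M(1-\alpha/4)^{t-1}$. We show by induction that $F_t\le B_t$ and $D_t\le2L^{-4}B_t$.

First, $F_1\le\Phi(0)\le2M$. Suppose the claims hold before round $t$ and $F_t\le B_t$. Since $B_{t-1}\le2B_t$, Lem. 4.2 gives $D_t\le L^{-5}(5+L)B_t\le2L^{-4}B_t$. Lem. 4.3 then gives
$$F_{t+1}\le(1-\alpha/2+3\alpha/L)B_t\le B_{t+1}.$$
As $\alpha T=L^2$, we get $F_{T+1}\le2\rho^2Z/L$. By (3),
$$\|y^{T+1}-y^*\|_2\le2\rho\sqrt{Z/L}.$$

**Replicability.** On $\mathcal E_\xi$, define $w^*:=\exp(\mathrm{CS}(\mathrm{Rd}(y^*)))$. Otherwise set $w^*=\mathbf 1$.

Between consecutive integers, the square roots of the rounding probabilities form the vector $(1-s,s)/\|(1-s,s)\|_2$, which is 2-Lipschitz in $s\in[0,1]$. Hence $\mathrm{TV}(\mathrm{Rd}(y),\mathrm{Rd}(y'))\le2\|y-y'\|_2$. By Lem. 2.2, Jensen's inequality and Lem. 3.3,
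$$\Pr[w\ne w^*,\ \mathcal E]\le8\rho\sqrt{23/L}\le\rho/4.$$

**Validity.** Suppose $\mathcal E$ holds and $w=w^*$. Rounding moves each coordinate by at most 1, so Lem. 3.1 gives (I). A known node has $y^{T+1}_u\le\log w_u+1\le-1$. By Lem. 4.1,
$$\nu(u)\ge\frac1{2eL^3Mw_u}\ge\frac{\varepsilon}{L^6d\,w_u},$$
which is (II).

The number of episodes is at most $TH(AN_0+N_1)$, which gives the stated bound. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Define a canonical policy $\pi^\circ$ by running the backward induction of Alg. 2 with $w^*$ and the exact action values $q=q^{\pi^\circ}$. The values in layer $h$ depend only on the choices in later layers. They are therefore independent of the variables $G_{ua}$ and the sampling seed of layer $h$.

By Thm. 4.4, the explorer returns $w^*$ and a valid certificate with probability at least $1-\rho/4$. Assume that it does.

**Agreement with $\pi^\circ$.** Suppose the run agrees with $\pi^\circ$ after layer $h$. Fix a known node $u$ in layer $h$. Write $p=p_u[q]$, $\tilde p=p_u[\tilde q]$ and $\hat p=p_u[\hat q]$.

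Property (II) gives $N_2\nu(u)\ge L^2\max\{1,H^2/\beta_u^2\}$. By the Chernoff and Hoeffding inequalities, the following hold at all known nodes of the layer, except with probability $O(SA\eta)$.

- $|\tilde q-q|\le\beta_u$, and hence $\tilde p\ge e^{-2}p$.
- In step 2, action $a$ receives at least $N_3\nu(u)(\tilde p(a)+1/A)/4$ samples. The scaled error $\Delta_a:=(\hat q-q)(u,a)/\beta_u$ satisfies
$$\Delta_a^2\le\frac{4N_2}{LN_3(\tilde p(a)+1/A)}\le1.$$

Let $k_u:=|\{a:p(a)\ge\eta\}|$. Then
$$\mathrm{KL}(p\|\hat p)=\log\mathbb E_pe^{\Delta}-\mathbb E_p\Delta\le\mathbb E_p\Delta^2\le\frac{4\rho^2}{LSH^2}\big(e^2k_u+A^2\eta\big).$$

If $p(a)\ge\eta$, then the score $q(u,a)/(L\beta_u)+G_{ua}$ is within 1 of the largest score. Condition on the other scores and use $\Pr[G\ge x-1]\le e\Pr[G\ge x]$. The probability of this event is at most $e$ times the probability that $a$ has the largest score. Summing over $a$ gives $\mathbb Ek_u\le e$.

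By additivity of KL, Pinsker's inequality and Lem. 2.2, the run departs from $\pi^\circ$ in layer $h$ with probability $\lesssim\rho/(H\sqrt L)$. The total over all layers is at most $\rho/8$.

**Accuracy of $\pi^\circ$.** Except with probability $2dA\eta$, all $G_{ua}\le L$, and the action chosen at each known node has $p(a)\ge\eta$. In that case, at every known node,
$$q(u,\pi^\circ(u))\ge\max_aq(u,a)-2L^2\beta_u.$$
Unroll the value difference along an optimal policy until it leaves the known nodes. By (I) and Jensen's inequality,
$$\max_\pi v(\pi)-v(\pi^\circ)\le\sum_h2L^2\,\mathbb E[\beta_{u_h}]+He\varepsilon_0\le\frac\varepsilon2+\frac{e\varepsilon}6\le\varepsilon.$$

Thus, with probability at least $1-\rho/2$, Alg. 2 returns $\pi^\circ$ and this policy is $\varepsilon$-optimal. After exploration, it uses $H(AN_2+N_3)=\tilde O(H^6SA/\varepsilon^2+H^8S^2/(\varepsilon^2\rho^2))$ episodes. Exploration uses $\tilde O(H^{10}SA/\varepsilon+H^8S^2/(\varepsilon\rho^2))$ episodes.

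**Confidence $\delta$.** Run $k=\lceil\log_2(2/\delta)\rceil$ independent copies with parameters $\varepsilon/2$ and $\rho/(2k)$. Two runs produce the same list with probability at least $1-\rho/2$. The list contains an $\varepsilon/2$-optimal policy with probability at least $1-\delta/2$.

Estimate all $k$ returns to accuracy $x:=\varepsilon\rho/(100k^2)$, with total failure probability $\delta\rho/8$. This takes $\tilde O(H^2/(\varepsilon^2\rho^2))$ episodes. Add independent $\mathrm{Unif}[0,\varepsilon/4]$ variables from the seed, and return the maximizer.

Two perturbed true returns lie within $2x$ of each other with probability at most $8k^2x/\varepsilon\le\rho/10$. The output is therefore $\rho$-replicable. With probability at least $1-\delta$, its sub-optimality is at most $\varepsilon/2+\varepsilon/4+2x\le\varepsilon$. ∎

### C.2 Proof of Proposition 5.2

Let $\beta:=\varepsilon/(2\log(4A^d/\delta))$. Give each of the $A^d$ deterministic policies the score $v(\pi)+\beta G_\pi$, with independent standard exponentials $G_\pi$ drawn from the seed. With probability at least $1-\delta/4$, all $\beta G_\pi\le\varepsilon/2$.

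Condition on the identities of the top $j$ policies and on all other scores. The top $j$ scores are then independent. Each exceeds the $(j+1)$-th score by more than $x$ with probability at least $e^{-x/\beta}$. Hence
$$\Pr[\text{more than }j\text{ scores lie within }x\text{ of the largest}]\le(1-e^{-x/\beta})^j.\tag{14}$$

**Coarse evaluation.** Run Alg. 1 with accuracy $\varepsilon_0=\beta/(6H)$ and replicability parameter $1/10$. For each layer and action, collect $N'$ episodes that follow $\nu$ to that layer and play that action. With high probability, the empirical rewards and transitions at each known node have absolute and $\ell_1$ errors $\tilde O(\sqrt{Sd\,w_u/(N'\varepsilon_0)})$.

Evaluate every policy in the empirical model, with value zero outside the known nodes. Unroll the error under the true dynamics and use (I). For all policies at once, the error is at most
$$eH\varepsilon_0+\tilde O\big(H^2\sqrt{Sd/N'}\big).$$
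This is at most $\beta$ for some $N'=\tilde O(H^4Sd/\beta^2)$, and the procedure succeeds with probability at least $2/3$. Taking medians over $O(\log(2/(\delta\rho)))$ independent repetitions reduces the failure probability to $\delta\rho/20$. The total cost is $\tilde O(\mathrm{poly}(S,A,H)/\varepsilon^2)$.

**Fine evaluation.** List the policies whose estimated score is within $2\beta$ of the largest. The list contains the true maximizer, and all its members have true scores within $4\beta$ of the maximum. By (14), it has at most $C\log(2/(\delta\rho))$ members, except with probability $\delta\rho/20$. If it is longer, return any policy.

Estimate the return of each listed policy to accuracy $\beta\rho/10$, with total failure probability $\delta\rho/20$. Return the one with the best estimated score. This takes $\tilde O(H^2/(\beta\rho)^2)=\tilde O(H^4S^2/(\varepsilon^2\rho^2))$ episodes.

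With probability at least $1-\delta$, the output has sub-optimality at most $\varepsilon/2+\beta\le\varepsilon$. By (14), the top two true scores differ by more than $\beta\rho/4$, except with probability $\rho/4$. So both runs return the true maximizer with probability at least $1-\rho$. ∎

## D Proofs for Section 6

### D.1 A Lower Bound for Replicable Labeling

**Lemma D.1.** Let $\theta_0\in(0,1/4]$ and $\rho\le1/100$. Consider environments indexed by $\theta\in[0,1]^n$ and a $\rho$-replicable algorithm with output $c\in\{0,1\}^n$. Call coordinate $j$ a *mistake* if $\theta_j\le\theta_0$ and $c_j=1$, or if $\theta_j\ge3/4$ and $c_j=0$. Suppose that:

1. for every $\theta$, the expected number of mistakes is at most $n/50$;
2. for every seed, the output distribution is $\Lambda$-Lipschitz in $\theta$, from $\ell_2$ to total variation.

Then $\Lambda\ge\sqrt n/(64\rho)$.

*Proof.* For a fixed seed, let $p_c(\theta)$ be the probability of output $c$, and let $p_{\max}:=\max_cp_c$. For each $\theta$, replicability gives $\mathbb E[1-p_{\max}]\le\mathbb E[1-\sum_cp_c^2]\le\rho$. Define
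$$\varphi(\theta):=\sum_c\psi(p_c(\theta))\,c,\qquad \psi(p):=\min\{1,(4p-2)_+\}.$$
At most one term is nonzero. Since $1-\psi(p)\le2(1-p)$, each coordinate satisfies $|\varphi_j-\sum_cp_cc_j|\le3(1-p_{\max})$. The map $\varphi$ is Lipschitz, and almost everywhere
$$\sum_j|\partial_j\varphi_j|\le4\Lambda\sqrt n\,\mathbb 1[p_{\max}<3/4].\tag{15}$$

Draw the $\theta_j$ independently from $\frac12\mathrm{Unif}[0,\theta_0]+\frac12\mathrm{Unif}[0,1]$, whose density $\lambda$ is at least $1/2$. Let $\ell$ rise linearly from 0 to 1 on $[0,\theta_0]$, equal 1 on $[\theta_0,3/4]$, and fall linearly to 0 on $[3/4,1]$. Integrating by parts in each coordinate and averaging over the seed gives
$$\sum_j\mathbb E\Big[\frac{\ell(\theta_j)}{\lambda(\theta_j)}\partial_j\varphi_j\Big]=\sum_j\Big(\mathbb E[\varphi_j\mid\theta_j\ge\tfrac34]-\mathbb E[\varphi_j\mid\theta_j\le\theta_0]\Big).$$
By (15) and Markov's inequality, the left side is at most $2\cdot4\Lambda\sqrt n\cdot4\rho$. Both conditioning events have probability at least $1/8$, so the right side is at least $n-8n/50-6\rho n\ge n/2$. ∎

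### D.2 Proof of Theorem 6.1

Let $N$ be the number of episodes and $H':=\lfloor H/4\rfloor$. The MDPs have a waiting state, an absorbing good state and an absorbing bad state. The other $S-3$ states in layers $2,\dots,H'+1$ form $n=(S-3)H'=\Omega(SH)$ *test nodes*.

An episode starts in the waiting state and visits at most one test node. By choosing the exit probabilities of the waiting state, we can make it visit node $j$ with any prescribed probability $p_j$, regardless of the actions, provided $\sum_jp_j\le1$.

**Part (a), first bound.** Let $b:=500\varepsilon\le1/2$ and $p_j:=b\theta_j^2/n$. Test nodes lead to the bad state, and all rewards are zero. Set $c_j=1$ if node $j$ is known.

Choose $\theta_0$ so small that (II) prevents any node with $\theta_j\le\theta_0$ from being known. By (I), the test nodes that are not known have total probability at most $e\varepsilon$. A valid certificate therefore makes at most $16e\varepsilon n/(9b)\le n/100$ mistakes. Including the failure event, the expected number is at most $n/50$.

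An episode reveals only which test node, if any, was visited. The map $s\mapsto\sqrt{1-s^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$, so one episode has squared Hellinger distance at most $2b\|\theta-\theta'\|_2^2/n$ between $\theta$ and $\theta'$. We may thus take $\Lambda=\sqrt{2bN/n}$. Lem. D.1 gives $N=\Omega(n^2/(\varepsilon\rho^2))$.

**Part (a), second bound.** Use instead a deterministic binary tree with at least $S/2$ leaves. In the base MDP, all actions at the leaves lead to a sink. Another node $z$ in the sink's layer is unreachable, so (II) prevents it from being known.

Some leaf pair is played at most $2N/(SA)$ times in expectation. Modify that pair to reach $z$ with probability $3\varepsilon$. Now (I) forces $z$ to be known. The two executions can be coupled to differ with probability at most $6\varepsilon N/(SA)$. This probability must be at least $0.98$, so $N=\Omega(SA/\varepsilon)$.

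**Part (b).** Return to the first construction. Let $p_j=1/n$ and $b:=800\varepsilon/H\le1/2$. At test node $j$, action 1 leads to the good state with probability $\frac12+b(\theta_j-\frac12)$. Every other action does so with probability $\frac12$. The remaining probability goes to the bad state. The only rewards are 1 per step in the good state after layer $H'+1$, for a total of at least $H/2$.

Set $\theta_0=1/4$, and let $c_j=1$ if the returned policy plays action 1 at node $j$. Each mistake costs at least $bH/(8n)$ in return. An $\varepsilon$-optimal policy thus makes at most $n/100$ mistakes, and the expected number is at most $n/50$.

For a fixed seed, the chain rule bounds the KL divergence between transcripts by $\frac{16}3b^2N\|\theta-\theta'\|_2^2/n$. By Pinsker's inequality, we may take $\Lambda=b\sqrt{3N/n}$. Lem. D.1 gives
$$N=\Omega\Big(\frac{n^2}{b^2\rho^2}\Big)=\Omega\Big(\frac{H^4S^2}{\varepsilon^2\rho^2}\Big).\qquad∎$$
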